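\documentclass[10pt,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Griesmer and Plotkin bounds for systematic codes over any finite field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A linear code of dimension $k$ and distance $d$ over $\FF_q$ has length at least
$\sum_{i<k}\lceil d/q^i\rceil$. For nonlinear codes with $q^k$ words, the Plotkin bound gives only
$\lceil\sum_{i<k}d/q^i\rceil$.
We prove that, for fixed $q$ and $\varepsilon>0$ and all large $k$, systematic codes attain the second
bound whenever $d>q^{k-1}$ and the remainder of $d$ modulo $q^{k-1}$ is at least $\varepsilon q^{k-1}$
(with $d$ even if $q=2$). The condition on the remainder can be dropped when $d/q^k$ exceeds a constant
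depending on $q$.
As a consequence we determine, for every prime power $q$ and with at most finitely many exceptions for
each $q$, the distances for which the Griesmer bound holds for all systematic codes.
\end{abstract}

\section{Introduction}
Throughout, $q$ is a prime power, and an $(n,M,d)_q$-code is a set of $M$ words in $\FF_q^n$ whose
pairwise Hamming distances are at least $d$.
\begin{definition}
An $(n,q^k,d)_q$-code is systematic, of dimension $k$, if its projection on some $k$ coordinates is a
bijection onto $\FF_q^k$.
\end{definition}
Let $N_q(q^k,d)\le S_q(k,d)\le L_q(k,d)$ be the least lengths of an arbitrary, a systematic and a linear
code with $q^k$ words and distance $d$. Two classical lower bounds differ only in the position of a ceiling.
\begin{theorem}[Griesmer bound \cite{Gri,SS} and Plotkin bound \cite{Plo}]\label{thm:classical}
\[
L_q(k,d)\ge g_q(k,d):=\sum_{i=0}^{k-1}\left\lceil\frac d{q^i}\right\rceil,\qquad
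N_q(q^k,d)\ge p_q(k,d):=\left\lceil\sum_{i=0}^{k-1}\frac d{q^i}\right\rceil .
\]
\end{theorem}

Bellini, Guerrini, Meneghetti and Sala \cite{BGMS} asked when the Griesmer bound remains true for
systematic codes. They proved that it does, in every dimension, if $d\le 2q$, if $d=rq^l$ with $r<q$, or
if $q=2$ and $d$ is $2^r-2^s$ or $2^r-2^s-1$. They also found a $(34,2^4,18)_2$ systematic code violating
it. A family of optimal binary counterexamples, built from Hadamard matrices of order $2^k+4$, is given in
\cite{GMS}.

Constructions meeting the Plotkin bound usually depend on a supply of designs. Levenshtein \cite{Lev}
showed that the binary bound is attained if the relevant Hadamard matrices exist. Unconditionally, partial
Hadamard matrices can be built from sums of primes \cite{dLG}, and Young \cite{You} has recently
constructed them with $n$ columns and $n-O(n^{3/4})$ rows whenever $4\mid n$. For $q>2$ one can use
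generalized Hadamard matrices \cite{MS}, but to our knowledge these are available only for special orders.

We show that over every finite field the Plotkin bound gives the exact length of optimal systematic codes
of large dimension, for almost all $d>q^{k-1}$ (even, if $q=2$). Define the \emph{excess} of a pair $(n,d)$ as
\[
e=qd-(q-1)n .
\]
The Plotkin bound says precisely that $d\ge eq^{k-1}$. Our main result is a converse.

\begin{theorem}\label{thm:main}
For every prime power $q$ and every $\varepsilon>0$ there is $k_0$ with the following property. Let
$k\ge k_0$, and let $(n,d)$ have excess $e$, with $d$ even if $q=2$. If
\begin{equation}\label{eq:hyp}
d\ge\bigl(\max(e,1)+\varepsilon\bigr)q^{k-1},
\end{equation}
then an $(n,q^k,d)_q$ systematic code exists. In particular, if $k\ge k_0$, $d>q^{k-1}$, $d$ is even when
$q=2$, and the remainder of $d$ modulo $q^{k-1}$ is at least $\varepsilon q^{k-1}$, then
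\[
N_q(q^k,d)=S_q(k,d)=p_q(k,d).
\]
\end{theorem}

It is essential that the theorem reaches down to $d\approx q^{k-1}$, since for infinitely many distances
this is the only range in which the two bounds leave room for a counterexample. We can therefore answer
the question of \cite{BGMS} over every field, up to finitely many distances. Let $\sigma(D)$ denote the sum
of the base-$q$ digits of $D$.

\begin{theorem}\label{thm:class}
Let $d\ge2$, with $d$ even if $q=2$. Let $q^l<d\le q^{l+1}$, and write $d=aq^l-D$ with $0\le D<q^l$.
\begin{enumerate}
\item If $\sigma(D)\le q-1$, then $S_q(k,d)\ge N_q(q^k,d)\ge g_q(k,d)$ for all $k$.
\item There is a constant $d_0(q)$ such that, if $\sigma(D)\ge q$ and $d\ge d_0(q)$, then
$S_q(k,d)<g_q(k,d)$ for some $k$.
\end{enumerate}
\end{theorem}

Part 1 follows the method of \cite{BGMS}, and the substance of the theorem is Part 2. For $q=2$ both
theorems can also be deduced from \cite{You}, so the new case is $q>2$. Our proof treats all $q$ together
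and does not use \cite{You}.

In Section \ref{sec:prel} we compare the two bounds and recall two facts on primes. In Section
\ref{sec:cyc} we describe our building blocks. In Section \ref{sec:plotkin} we prove Theorem
\ref{thm:main}, and we remove the condition on the remainder for $d\ge c_qq^k$. Section \ref{sec:class}
contains the proof of Theorem \ref{thm:class}.

\section{Relations between the two bounds, and other preliminaries}\label{sec:prel}

\begin{lemma}\label{lem:gap}
Write $d=aq^{k-1}-D$ with $0\le D<q^{k-1}$. Then $(g_q(k,d),d)$ has excess $a-\sigma(D)$. Moreover
$g_q(k,d)=p_q(k,d)$ if $D=0$, and otherwise
\[
g_q(k,d)-p_q(k,d)=\left\lfloor\frac{\sigma(D)-1}{q-1}\right\rfloor .
\]
\end{lemma}
\begin{proof}
For $i<k$ we have $\lceil d/q^i\rceil=aq^{k-1-i}-\lfloor D/q^i\rfloor$, and
$(q-1)\sum_{i\ge0}\lfloor D/q^i\rfloor=qD-\sigma(D)$. Hence $(q-1)g_q(k,d)=qd-a+\sigma(D)$.
Decreasing the length by one increases the excess by $q-1$. The Plotkin bound allows an excess up to
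$\lfloor d/q^{k-1}\rfloor$, which is $a$ if $D=0$ and $a-1$ otherwise. \qed
\end{proof}

For words $u,v$ of length $n$ over an alphabet of size $B$ we put
\[
\ip uv=\sum_{t=1}^n\bigl(B\cdot\one[u_t=v_t]-1\bigr).
\]
This product lies between $-n$ and $(B-1)n$, and it is additive under juxtaposition. If $(n,d)$ has excess
$e$, then two $q$-ary words of length $n$ are at distance at least $d$ if and only if $\ip uv\le-e$.
A word is \emph{balanced} if all symbols occur in it equally often. The empty word is balanced.

Let $\theta_k=(q^k-1)/(q-1)$, and let $H_k:\FF_q^k\to\FF_q^{\theta_k}$ be the simplex code. Its coordinates
are nonzero linear forms, among them the $k$ coordinate forms, and
\begin{equation}\label{eq:simplex}
\ip{H_k(x)}{H_k(x')}=q^k\cdot\one[x=x']-1 .
\end{equation}
Thus, encoding each symbol of $q^k$-ary words by $H_k$ does not change their products.

\begin{lemma}\label{lem:primes}
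Fix coprime positive integers $a$ and $m$.
\begin{enumerate}
\item As $x\to\infty$, there is a prime congruent to $a$ modulo $m$ in $[x,x+o(x)]$.
\item If $m$ is even, every sufficiently large $h\equiv3a\pmod m$ is a sum of three primes congruent to
$a$ modulo $m$, each equal to $h/3+o(h)$.
\end{enumerate}
\end{lemma}
Part 1 follows from the prime number theorem for arithmetic progressions. Part 2 is a standard form of
Vinogradov's theorem. It follows from the complexity one case of the main theorem of \cite{GT}, applied to
the forms $my_1+a$, $my_2+a$ and $h-2a-m(y_1+y_2)$ on the convex region where each is within $\eta h$ of
$h/3$, for any fixed $\eta>0$. The local factor at a prime $p$ is at least $1$ if $p\mid m$, and at least
$1-(p-1)^{-2}$ otherwise. So the singular series is bounded away from $0$.

Finally we fix some notation which depends on $q$:
\[
\tau=\begin{cases}q&q\text{ odd},\\ q/2&q\text{ even},\end{cases}
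\qquad\qquad
q_0=\begin{cases}q&q>2,\\ 4&q=2.\end{cases}
\]
A prime $Q$ is \emph{admissible} if $Q\equiv1\pmod{4q}$ for $q$ odd, and $Q\equiv q+1\pmod{4q}$ for $q$ even.

\begin{lemma}\label{lem:unit}
If $Q$ is admissible and $j\ge3$, then $\tau(Q+1\pm q^j)/q_0$ is an integer coprime to $2q$.
\end{lemma}
\begin{proof}
If $q$ is odd, $Q+1\pm q^j$ is odd and congruent to $2$ modulo $q$. If $q\ge4$ is even, it is congruent to
$2$ modulo $4$. If $q=2$, it is congruent to $4$ modulo $8$. \qed
\end{proof}

\section{Two constructions from cyclotomy}\label{sec:cyc}
Both constructions start from a generalized conference matrix \cite{Ber}, which has one undefined entry in
each row. The idea of filling these entries with separate blocks goes back to Paley \cite{Pal}. For a prime
$P$ we write $\overline{\FF}_P=\FF_P\cup\{\infty\}$. The next lemma is classical.

\begin{lemma}\label{lem:conf}
Let $P\equiv1\pmod m$ be prime. There are elements $\gamma(x,y)\in\ZZ_m$, defined for $x\in\FF_P$ and
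$y\in\overline{\FF}_P\setminus\{x\}$, such that for all distinct $x,x'\in\FF_P$:
\begin{enumerate}
\item $\gamma(x,y)$ takes all values equally often for $y\in\FF_P\setminus\{x\}$;
\item $\gamma(x,y)-\gamma(x',y)$ takes all values equally often for
$y\in\overline{\FF}_P\setminus\{x,x'\}$;
\item if $m$ is even and $(P-1)/m$ is odd, then $\gamma(x,x')-\gamma(x',x)=m/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma(x,y)$ be the discrete logarithm of $x-y$, reduced modulo $m$, and let $\gamma(x,\infty)=0$.
Part 1 is clear. The map $y\mapsto(x-y)/(x'-y)$, with $\infty\mapsto1$, is a bijection from
$\overline{\FF}_P\setminus\{x,x'\}$ to $\FF_P^*$, which gives Part 2. The logarithm of $-1$ is $(P-1)/2$,
which gives Part 3. \qed
\end{proof}

\subsection{Layers}
A layer will append $b$ information symbols to a code. Let $B=q^b$, and let $P\equiv1\pmod B$ be prime.
Take $\gamma$ from Lemma \ref{lem:conf} with $m=B$, identify $\FF_B$ with $\FF_q^b$ as a vector space, and
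fix any bijection $\iota:\ZZ_B\to\FF_B$. For $r=(a,\lambda)\in\FF_P\times\FF_B^*$ and $s\in\ZZ_B$, consider
the $B$-ary word whose entry at $(y,z)\in\overline{\FF}_P\times\FF_B$ is
\begin{equation}\label{eq:layer}
\begin{cases}\lambda z+\iota\bigl(s+\gamma(a,y)\bigr)&\text{if }y\ne a,\\ \lambda&\text{if }y=a.\end{cases}
\end{equation}
Encoding each entry by $H_b$ gives a $q$-ary word $V(r,s)$ of length $\theta_bB(P+1)$. Its coordinates are
triples $(y,z,\pi)$, where $\pi$ is one of the linear forms of $H_b$. We call $V$ the
\emph{$(B,P)$-layer}. There are $(B-1)P$ possible indices $r$. The $b$ coordinates $(\infty,0,\pi)$ with
$\pi$ a coordinate form display $\iota(s)$, and we call them the \emph{information coordinates}.

\begin{lemma}\label{lem:layer}
If $r\ne r'$, then $\ip{V(r,s)}{V(r',s')}\le0$ for all $s,s'$. If $s\ne s'$, then
$\ip{V(r,s)}{V(r,s')}=B^2-B(P+1)$.
\end{lemma}
\begin{proof}
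By \eqref{eq:simplex} we may work with the words \eqref{eq:layer}. For fixed $y$ their entries are affine
functions of $z$. Two such functions with different slopes agree exactly once, so they contribute $0$ to
the product. Write $r'=(a',\lambda')$.

Suppose $a\ne a'$. At $y=a$ and $y=a'$ exactly one slope is zero, so these contribute $0$. If
$\lambda\ne\lambda'$, so does every other $y$. If $\lambda=\lambda'$, every other $y$ contributes
$B\bigl(B\cdot\one[s+\gamma(a,y)=s'+\gamma(a',y)]-1\bigr)$, and these terms sum to $0$ by Lemma
\ref{lem:conf}(2).

If $a=a'$ and $\lambda\ne\lambda'$, then $y=a$ contributes $-B$ and every other $y$ contributes $0$.
Finally, if $r=r'$ and $s\ne s'$, the words agree exactly in the $B$ entries with $y=a$. \qed
\end{proof}

\subsection{Expansions}
The length of a layer is divisible by $B$, and $B$ will have to be large. To reach an exact length we will
modify a few sets of coordinates.

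\begin{definition}
Let $(U_i)_{i\in I}$ be $q$-ary words on a common set of coordinates. A subset $T$ of the coordinates is
\begin{itemize}
\item a packet of type I if every $U_i$ is balanced on $T$;
\item a packet of type II if it is partitioned into $\tau$ slices, and there are symbols $f_i$ such that,
on every slice, $U_i$ becomes balanced after deleting one occurrence of $f_i$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:packets}
If $b\ge3$, the $(B,P)$-layer has three packets of type I and size $B$, and $2B$ packets of type II and
size $\tau P$. They are pairwise disjoint and avoid the information coordinates.
\end{lemma}
\begin{proof}
Since $\lambda\ne0$, each set $\{\infty\}\times\FF_B\times\{\pi\}$ has type I. There are
$\theta_b-b\ge3$ choices of $\pi$ other than the coordinate forms.

Now fix $z$ and $\pi$. By Lemma \ref{lem:conf}(1), $V(r,s)$ is balanced on
$(\FF_P\setminus\{a\})\times\{z\}\times\{\pi\}$. Its symbol at $(a,z,\pi)$ is $\pi(\lambda)$, which does
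not depend on $z$. Hence $\FF_P\times Z\times\{\pi\}$ has type II for every $Z\subseteq\FF_B$ of size
$\tau$. Partitioning $\FF_B$, we get $\theta_bB/\tau\ge2B$ disjoint packets. \qed
\end{proof}

\begin{definition}
Let $(U_i)_{i\in I}$ be $q$-ary words with coordinate set $T$, and let $X$ be a finite set. An expansion of
weight $w$ over $X$ is a family of $q$-ary words $W(x,i)$, $x\in X$, $i\in I$, of length $w|T|$, such that
for all $i,i'\in I$
\begin{align}
\ip{W(x,i)}{W(x',i')}&=0\qquad\text{if }x\ne x',\label{eq:E1}\\
\bigl|\ip{W(x,i)}{W(x,i')}-w\ip{U_i}{U_{i'}}\bigr|&\le q|T|.\label{eq:E2}
\end{align}
\end{definition}

\begin{proposition}\label{prop:exp}
Let $|X|\le q^j$. An expansion of weight $w$ over $X$ exists in each of the following cases.
\begin{enumerate}
\item $T$ is arbitrary and $w=q^j$. In this case $W(x,i)$ displays $U_i$ on a fixed set of coordinates.
\item $T$ has type I and $w=Q+1$, where $Q\ge q^j$ is a prime with $Q\equiv1\pmod q$.
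\item $T$ has type II and $w=Q+1$, where $Q\ge q^j$ is an admissible prime.
\end{enumerate}
\end{proposition}
\begin{proof}
In case 1, embed $X$ in $\FF_q^j$, and give $W(x,i)$ the entry $U_i(t)+x\cdot y$ at
$(y,t)\in\FF_q^j\times T$. Then \eqref{eq:E1} holds, the left side of \eqref{eq:E2} is zero, and $U_i$
appears at $y=0$.

In cases 2 and 3, relabel the alphabet as $\ZZ_q$ by any bijection. Embed $X$ in $\FF_Q$, and take $\gamma$
from Lemma \ref{lem:conf} for the prime $Q$ and $m=q$. The entry of $W(x,i)$ at
$(y,t)\in\overline{\FF}_Q\times T$ is
\[
\begin{cases}U_i(t)+\gamma(x,y)&\text{if }y\ne x,\\ \varphi_i(t)&\text{if }y=x,\end{cases}
\]
where the words $\varphi_i$ are chosen below. We have
$\ip{W(x,i)}{W(x,i')}=Q\ip{U_i}{U_{i'}}+\ip{\varphi_i}{\varphi_{i'}}$, which gives \eqref{eq:E2}.

Let $x\ne x'$. For each $t$, the entries with $y\notin\{x,x'\}$ contribute $0$ by Lemma
\ref{lem:conf}(2). So the product in \eqref{eq:E1} equals
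\begin{equation}\label{eq:holes}
\ip{\varphi_i}{U_{i'}+\gamma(x',x)}+\ip{\varphi_{i'}}{U_i+\gamma(x,x')},
\end{equation}
where the constants are added to every entry. A constant word and a balanced word have product $0$. So in
case 2 it is enough to take $\varphi_i=0$.

In case 3, number the slices by $A=\{0,\dots,\tau-1\}\subseteq\ZZ_q$, and let $\varphi_i$ be the constant
$c-f_i$ on slice $c$. On each slice only the extra occurrence of $f_{i'}$ contributes to the first term of
\eqref{eq:holes}, and only that of $f_i$ to the second. Put
\[
\xi=f_i+f_{i'}+\gamma(x',x),\qquad \xi'=f_i+f_{i'}+\gamma(x,x').
\]
Then \eqref{eq:holes} equals $q\cdot\one[\xi\in A]+q\cdot\one[\xi'\in A]-2\tau$. If $q$ is odd, then
$A=\ZZ_q$ and this is $0$. If $q$ is even, then $\xi'=\xi+q/2$ by Lemma \ref{lem:conf}(3). Exactly one of
$\xi,\xi'$ lies in $A$, and again we get $0$. \qed
\end{proof}

\section{Systematic codes attaining the Plotkin bound}\label{sec:plotkin}

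\subsection{The case $e=1$}
We juxtapose a simplex code, a layer, and expansions of a second layer. Expanding different packets with
slightly different weights lets us adjust the length. This disturbs only the products between words with
the same $x$, and the first layer provides enough room to absorb the error.

\begin{proposition}\label{prop:one}
Let $0<\varepsilon<1$, and let $k$ be sufficiently large in terms of $q$ and $\varepsilon$. Suppose that
$n\equiv\theta_k\pmod{q_0}$ and
\[
1+4\varepsilon\le\rho:=\frac{(q-1)n}{q^k}\le2q .
\]
Then there is a systematic code of length $n$ and dimension $k$ in which any two distinct words have
product at most $-1$.
\end{proposition}
\begin{proof}
\emph{Step 1: the bounded parameters.}
Fix $b\ge3$ with $B=q^b\ge1+1/\varepsilon$, and put
\[
\mu_0=\frac{B\rho-1-2\varepsilon}{B-1},\qquad\text{so that}\qquad 1+4\varepsilon\le\mu_0\le4q .
\]
Next fix $b'\ge2$, depending only on $q$ and $\varepsilon$, so large that $B'=q^{b'}$ has two properties.
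First,
\begin{equation}\label{eq:Bprime}
\varepsilon B'\ge B^2+1 .
\end{equation}
Second, whatever the value of $\mu_0\in[1,4q]$, there is a prime $P\equiv1\pmod B$ with
\[
\mu:=\frac{B(P+1)}{B'}\in\Bigl[\mu_0,\ \mu_0+\frac{\varepsilon}{2B}\Bigr].
\]
This is possible by Lemma \ref{lem:primes}(1). Let $V$ be the $(B,P)$-layer. Since
\[
(B-1)P\ge\frac{1+4\varepsilon}{1+\varepsilon}B'-B\ge B',
\]
we can label $B'$ of its indices $r$ by the elements of $\ZZ_{B'}$. Let $\ell=\theta_b\mu B'$ be the length
of $V$, and let $\delta=\varepsilon/(4q\ell)$.

The numbers $P$, $\ell$ and $\delta$ range over a finite set depending only on $q$ and $\varepsilon$. Hence
all estimates below, as $k\to\infty$, are uniform in $n$. Put $j=k-b-b'$ and $R=q^j$.

\emph{Step 2: the approximate length.}
Define the real number $\alpha_0$ by $n=\theta_j+\theta_{b'}\alpha_0R+\ell R$. Multiplying by $(q-1)/R$
and using $q^k=BB'R$, we find
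\[
\alpha_0=Y+\frac{Y-1+1/R}{B'-1},\qquad
Y:=B\rho-(B-1)\mu\in\bigl[1+\tfrac32\varepsilon,\ 1+2\varepsilon\bigr].
\]
By \eqref{eq:Bprime}, $1+\frac32\varepsilon\le\alpha_0\le1+3\varepsilon$. By Lemma \ref{lem:primes}(1)
there is a prime $P'\equiv1\pmod{B'}$ such that
\begin{equation}\label{eq:G}
G:=n-\theta_j-\theta_{b'}B'(P'+1)-\ell R\in[\delta R,\ 2\delta R].
\end{equation}
Then $\alpha:=B'(P'+1)/R$ lies in $[\alpha_0-2\delta,\alpha_0]$, so that
\begin{equation}\label{eq:alpha}
1+\varepsilon\le\alpha\le1+3\varepsilon\le\mu-\varepsilon .
\end{equation}
Let $V'$ be the $(B',P')$-layer. Since $(1-1/B')(1+\varepsilon)>1$, we have $(B'-1)P'\ge R$ for large $k$.
So we can label $R$ of its indices by the vectors $x\in\FF_q^j$.

\emph{Step 3: the exact length.}
Choose an admissible prime $Q\ge R$ with $Q=R+o(R)$, and put
\[
\Delta=\tau P(Q+1-R)=o(R).
\]
The prime $P$ does not divide $2q$, so $\Delta/q_0$ is coprime to $2q$ by Lemma \ref{lem:unit}. Since
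$n\equiv\theta_k\equiv\theta_j\pmod{q_0}$, and $q_0$ divides $B$, $B'$ and $R$, we also have $q_0\mid G$.
Hence there is an integer $t$ with $0\le t<2qB/q_0\le2B$ and
\[
G-t\Delta\equiv B(6-3R)\pmod{2qB}.
\]
The integer $h=(G-t\Delta)/B+3R-3$ is then congruent to $3$ modulo $2q$. By Lemma \ref{lem:primes}(2),
$h=Q_1+Q_2+Q_3$ with primes $Q_i\equiv1\pmod{2q}$ such that $Q_i=R+G/(3B)+o(R)$. Thus
\begin{equation}\label{eq:sum}
t\Delta+B\sum_{i=1}^3(Q_i+1-R)=G .
\end{equation}
For large $k$, the primes $Q,Q_1,Q_2,Q_3$ all lie between $R$ and $(1+\delta)R-1$.

We now split the coordinates of $V$ using Lemma \ref{lem:packets}, and expand each part over $X=\FF_q^j$
using Proposition \ref{prop:exp}:
\begin{itemize}
\item $t$ packets of type II are expanded with weight $Q+1$;
\item the three packets of type I are expanded with weights $Q_1+1$, $Q_2+1$, $Q_3+1$;
\item the remaining coordinates are expanded with weight $R$.
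\end{itemize}
Let $W(x,r,s)$ be the juxtaposition of the resulting words. By \eqref{eq:sum} its length is $\ell R+G$.
Words with different $x$ have product $0$. All weights lie in $[R,(1+\delta)R]$, so summing \eqref{eq:E2}
over the parts gives
\begin{equation}\label{eq:err}
\bigl|\ip{W(x,r,s)}{W(x,r',s')}-R\ip{V(r,s)}{V(r',s')}\bigr|\le q\ell(\delta R+1)\le\frac{\varepsilon R}2 .
\end{equation}

\emph{Step 4: the code.}
For $(x,r,s)\in\FF_q^j\times\ZZ_{B'}\times\ZZ_B$, let
\[
c(x,r,s)=\bigl(\,H_j(x)\ \big|\ V'(x,r)\ \big|\ W(x,r,s)\,\bigr).
\]
By \eqref{eq:G} this word has length $n$. On fixed coordinates, the first part displays $x$, and the second
displays the image of $r$ under a bijection $\ZZ_{B'}\to\FF_q^{b'}$. The third displays $\iota(s)$, because
the information coordinates of $V$ were expanded as in Proposition \ref{prop:exp}(1). So the code is
systematic of dimension $j+b'+b=k$.

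It remains to bound the product $\Pi$ of two distinct words $c(x,r,s)$ and $c(x',r',s')$. We use
\eqref{eq:simplex}, Lemma \ref{lem:layer}, \eqref{eq:alpha} and \eqref{eq:err}.

If $x\ne x'$, the three parts contribute $-1$, at most $0$, and $0$. Hence $\Pi\le-1$.

If $x=x'$ and $r\ne r'$, then for large $k$
\[
\Pi\le(R-1)+(B'^2-\alpha R)+\frac{\varepsilon R}2\le-1+B'^2-\frac{\varepsilon R}2\le-1 .
\]

If $x=x'$, $r=r'$ and $s\ne s'$, the first two parts coincide, and
\begin{align*}
\Pi&\le(R-1)+(B'-1)\alpha R+R(B^2-\mu B')+\frac{\varepsilon R}2\\
&\le-1+R\bigl(B^2+1-(\mu-\alpha)B'\bigr)\le-1,
\end{align*}
where the last step uses \eqref{eq:Bprime}. \qed
\end{proof}

\subsection{The general case}
\begin{proof}[of Theorem \ref{thm:main}]
We may assume $\varepsilon<1$. Suppose first that $e\ge1$, and put $n_1=n-(e-1)\theta_k$. By
\eqref{eq:hyp}, for large $k$,
\[
(q-1)n_1=qd-(e-1)q^k-1\ge(1+\varepsilon/2)q^k .
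\]
The equality shows that $n_1\equiv1\pmod q$. If $q=2$ it shows that $n_1\equiv3\pmod4$, because $d$ is
even. In all cases $n_1\equiv\theta_k\pmod{q_0}$.

Write $n_1=n_2+uq^k$, where $u\ge0$ is an integer and $1+\varepsilon/2\le(q-1)n_2/q^k\le2q$. Proposition
\ref{prop:one}, with $\varepsilon/8$ in place of $\varepsilon$, gives a systematic code of length $n_2$
with products at most $-1$. To the word with message $x\in\FF_q^k$ we append $e-1$ copies of $H_k(x)$ and
$u$ copies of $(x\cdot y)_{y\in\FF_q^k}$. The latter have product $0$ for distinct messages. The resulting
code has length $n$ and products at most $-e$, so its distance is at least $d$.

Now suppose $e\le0$. If $q>2$, the pair $(n+1-e,\,d+1-e)$ has excess $1$ and satisfies \eqref{eq:hyp}. We
puncture the corresponding code in $1-e$ non-systematic coordinates, which is possible since $n\ge d\ge k$.
If $q=2$, the pair $(2d-1,d)$ has excess $1$ and satisfies \eqref{eq:hyp}, and we pad the corresponding
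code with zeros.

For the last statement take $n=p_q(k,d)$. Then $\max(e,1)\le\lfloor d/q^{k-1}\rfloor$, so the condition on
the remainder implies \eqref{eq:hyp}. The matching lower bound is Theorem \ref{thm:classical}. \qed
\end{proof}

\subsection{The case of large $d$}
When $d/q^k$ is large we can afford several expansions of a single symbol, and then there is no error to
absorb.

\begin{theorem}\label{thm:large}
For every prime power $q$ there is a constant $c_q$ such that $N_q(q^k,d)=S_q(k,d)=p_q(k,d)$ for all
$k\ge3$ and $d\ge c_qq^k$, with $d$ even if $q=2$.
\end{theorem}
\begin{proof}
Let $n=p_q(k,d)$, let $e$ be the excess of $(n,d)$, and put $n'=n-e\theta_{k-1}$. By the minimality of $n$
we have $d-q^k<eq^{k-1}\le d$. Hence $e\ge1$ and $n\ge e\theta_k$, that is,
\[
n'\ge eq^{k-1}>d-q^k .
\]
Moreover $q_0\mid n'$, since $(q-1)n'=qd-eq^{k-1}$.

Put $R=q^{k+1}$, let $Q=O_q(R)$ be an admissible prime with $Q\ge R$, and put $\Delta=\tau(Q+1+R)$. By
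Lemma \ref{lem:unit} there is $t$ with $0\le t<4q\tau$ and
\[
n'-R-t\Delta\equiv3\tau(Q+1)\pmod{4q\tau}.
\]
Then $h=(n'-R-t\Delta)/\tau-3$ is congruent to $3Q$ modulo $4q$. If $c_q$ is large enough, Lemma
\ref{lem:primes}(2) writes $h$ as a sum of three admissible primes $Q_1,Q_2,Q_3\ge R$.

The constant words $(s,\dots,s)$ of length $\tau$, for $s\in\FF_q$, form a packet of type II with slices of
size one. Over $X=\FF_q^{k-1}$, take $t$ expansions of this packet with weight $Q+1$, and one with each
weight $Q_i+1$. Take also $1+t\tau$ expansions of weight $R$ of the one-symbol words $(s)$. Their
juxtaposition $W(x,s)$ has length $n'$ and displays $s$. By the formulas in the proof of Proposition
\ref{prop:exp}, the words $W(x,s)$ and $W(x,s')$ differ in every coordinate when $s\ne s'$.

Appending $e$ copies of $H_{k-1}(x)$ gives a systematic code of length $n$ and dimension $k$. Words with
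different $x$ have product $-e$. Distinct words with the same $x$ have product $e(q^{k-1}-1)-n'\le-e$. \qed
\end{proof}

\section{The distances for which the Griesmer bound holds}\label{sec:class}

\begin{proof}[of Theorem \ref{thm:class}]
\emph{Part 1.} For $k\le l+1$, the remainder of $-d$ modulo $q^{k-1}$ consists of the lowest $k-1$ digits
of $D$. Its digit sum is at most $q-1$, so $g_q(k,d)=p_q(k,d)$ by Lemma \ref{lem:gap}, and the Plotkin
bound gives the claim.

For $k>l+1$ we have $g_q(k,d)=g_q(k-1,d)+1$. In any code with $q^k$ words, at least $q^{k-1}$ words share
their first symbol. Therefore $N_q(q^k,d)\ge N_q(q^{k-1},d)+1$, and we conclude by induction.

\emph{Part 2.} Let $\varepsilon=q^{-3}$. Choose $d_0(q)$ so large that $l\ge\max(k_0,4)$, with $k_0$ as in
Theorem \ref{thm:main}.

If $d\ge(1+\varepsilon)q^l$, put $k=l+1$. Otherwise $D>q^l-q^{l-3}$, so the three highest of the $l$ digits
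of $D$ equal $q-1$. In that case put $k=l$, and note that the lowest $l-1$ digits of $D$ have sum at least
$2(q-1)\ge q$. In both cases, writing $d=a'q^{k-1}-D'$ with $0\le D'<q^{k-1}$, we have
\[
\sigma(D')\ge q\qquad\text{and}\qquad d\ge(1+\varepsilon)q^{k-1}.
\]
By Lemma \ref{lem:gap}, the pair $(g_q(k,d)-1,\,d)$ has excess $e=a'-\sigma(D')+q-1$. We check that
$d\ge(e+\varepsilon)q^{k-1}$.

If $\sigma(D')>q$, then $d>(a'-1)q^{k-1}\ge(e+1)q^{k-1}$.

If $\sigma(D')=q$, then $e=a'-1$. Since $3(q-1)>q$, the three highest of the $k-1$ digits of $D'$ cannot
all equal $q-1$. Hence $D'<(1-\varepsilon)q^{k-1}$, as required.

So \eqref{eq:hyp} holds, and Theorem \ref{thm:main} gives $S_q(k,d)\le g_q(k,d)-1$. \qed
\end{proof}

Part 1 covers every $d\le q^2$. For $q=2$ we obtain a converse to the main results of \cite{BGMS}.

\begin{corollary}
For all sufficiently large $d$, the Griesmer bound holds for all binary systematic codes of distance $d$ if
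and only if $d=2^r-2^s$ or $d=2^r-2^s-1$ for some $r>s\ge1$.
\end{corollary}
\begin{proof}
For even $d$ we have $a=2$ in Theorem \ref{thm:class}, so $\sigma(D)\le1$ means exactly that $d=2^r-2^s$.
For odd $d$, adding a parity bit and puncturing show that $S_2(k,d+1)=S_2(k,d)+1$. Also
$g_2(k,d+1)=g_2(k,d)+1$. Hence $d$ behaves as $d+1$ does. \qed
\end{proof}

\begin{remark}
Whenever $S_q(k,d)=p_q(k,d)$, Lemma \ref{lem:gap} gives the exact number of coordinates by which systematic
codes beat the Griesmer bound. As $k\to\infty$, this number is $(1/2+o(1))k$ for almost all residues of $d$
modulo $q^{k-1}$. Thus, over every field and in large dimension, the optimal systematic codes are shorter
than all linear codes for almost all $d>q^{k-1}$ (even, if $q=2$).
\end{remark}

\section{Conclusions}
For every prime power $q$, and with $d$ even if $q=2$, we have shown that the least length of a systematic
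code equals the Plotkin bound in two ranges:
\begin{enumerate}
\item $k\ge k_0(q,\varepsilon)$, $d>q^{k-1}$, and the remainder of $d$ modulo $q^{k-1}$ is at least
$\varepsilon q^{k-1}$;
\item $k\ge3$ and $d\ge c_qq^k$.
\end{enumerate}
In these ranges no unrestricted code is shorter than the best systematic one. It follows that, apart from
finitely many distances for each $q$, the validity of the Griesmer bound for systematic codes is decided by
the digit condition of Theorem \ref{thm:class}.

We have not computed $k_0$, $c_q$ or $d_0(q)$, and our proof does not decide the distances below $d_0(q)$
with $\sigma(D)\ge q$. It also leaves open the pairs $(n,d)$ with $1\le e<qc_q$ and
$eq^{k-1}<d<(e+\varepsilon)q^{k-1}$. Finally, the construction uses the field structure, so it does not
apply to alphabets whose size is not a prime power.

\end{document}
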